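\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\PP}{P}
\DeclareMathOperator{\Refl}{R}
\allowdisplaybreaks

\begin{document}

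\title{\textsf{On the Douglas--Rachford algorithm for inconsistent\\
optimization problems without Lagrange multipliers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke and Moursi proved that the shadow sequence of the Douglas--Rachford
algorithm converges weakly for an inconsistent convex problem, provided that
the dual problem is feasible and the normal problem has a solution with a
Lagrange multiplier. The multiplier is a serious restriction, because the two
domains in the normal problem merely touch.

We prove convergence of the whole shadow sequence, and of the function values,
under a weaker hypothesis. In Hilbert space, it suffices that the duality gaps
along one ray be summable. No slower rate of decay suffices, even in the plane.
In finite dimensions, for a class that contains all convex quadratically
constrained and all real-analytic convex programs, it suffices that the normal
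problem have a minimizer. For this class the solution set may be unbounded and,
once a linear drift is subtracted, the dual problem may be infeasible too.
\end{abstract}

\section{Introduction}

\subsection{Setting and contribution}

In all that follows,
\begin{equation}
\boxed{\text{$X$ is a real Hilbert space and $f,g\in\Gamma_0(X)$,}}
\end{equation}
that is, $f$ and $g$ are proper, convex and lower semicontinuous. With $\PP_f$
the proximal mapping of $f$ and $\Refl_f=2\PP_f-\Id$, the Douglas--Rachford
operator is $T=\Id-\PP_f+\PP_g\Refl_f$. A starting point $x\in X$ generates the
governing sequence and its two \emph{shadows}
\begin{equation}
\boxed{x_n=T^nx,\qquad p_n=\PP_fx_n,\qquad q_n=\PP_g\Refl_fx_n.}
\end{equation}
The infeasibility of the problem of minimizing $f+g$, and that of its Fenchel
dual, are measured by
\begin{equation}
\boxed{v_D=\PP_{\overline{\dom f-\dom g}}(0),\qquad
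v_R=\PP_{\overline{\dom f^*+\dom g^*}}(0),\qquad v=v_D+v_R.}
\end{equation}
The \emph{normal problem} is to minimize
\begin{equation}
\boxed{F=f+g(\cdot-v)-\scal{v_R}{\cdot}.}
\end{equation}
Minimizers are always understood to have a finite value. We write $S$ for the
set of minimizers of $F$, $\mu=\inf F$, and $M$ for the closed linear span of
$S-S$.

The main theorem of Bauschke and Moursi \cite[Theorem~6.9]{BM} states that
$p_n\weakly\bar z\in S$, $f(p_n)\to f(\bar z)$ and $g(q_n)\to g(\bar z-v)$.
It rests on a range identity, which makes $v$ the minimal displacement vector
of $T$, and on the assumptions
\begin{equation}\label{e:BM}
0\in\dom f^*+\dom g^*\quad\text{and}\quad
(\exists\, z,k\in X)\;\; k\in\partial f(z)\cap\big(-\partial g(z-v)\big).
\end{equation}
The first of these gives $v_R=0$. The second asks for a Lagrange multiplier $k$.
When $v_D\neq0$, a hyperplane separates $\dom f$ from $v+\dom g$, and
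multipliers fail to exist in problems as simple as that of a disc, a line and
a linear objective (Example~\ref{ex:indep}).

Our \emph{aim} is to prove convergence of the whole shadow sequence without
\eqref{e:BM}. We ask only for approximate multipliers, and only along a
subspace.

\begin{definition}\label{d:reg}
Let $Y\supseteq M$ be a closed linear subspace of $X$ of finite codimension.
A point $z\in S$ is \emph{$Y$-regular} if there are $k\in X$, $\rho>0$ and a
summable sequence $(\eps_n)_{n\in\NN}$ in $\RR_+$ such that, with
$k_n=k-nv_D$,
\begin{subequations}\label{e:reg}
\begin{align}
f(z+u+y)&\ge f(z+u)+\scal{k_n}{y}-\eps_n,\label{e:regf}\\
g(z-v+u+y)&\ge g(z-v+u)+\scal{v-k_n}{y}-\eps_n\label{e:regg}
\end{align}
\end{subequations}
for all $n\in\NN$, all $y\in Y$ and all $u\in Y^\perp$ with $\norm u\le\rho$.
\end{definition}

Our only hypothesis is that, for some such $Y$,
\begin{equation}\label{H}
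\boxed{\text{$S$ is nonempty and lies in the closed affine hull of its
$Y$-regular points.}}\tag{H}
\end{equation}
Under \eqref{H}, the main result (Theorem~\ref{t:main}) gives the following for
every starting point.
\begin{itemize}
\item \textbf{(residuals and values)} $\norm{p_n-q_n-v}=o(1/\sqrt n)$ and
$f(p_n)+g(q_n)-\scal{v_R}{p_n}\to\mu$.
\item \textbf{(shadows)} If $v_R=0$, then $p_n\weakly\bar z\in S$,
$f(p_n)\to f(\bar z)$ and $g(q_n)\to g(\bar z-v)$.
\item \textbf{(drifting shadows)} If $Y=M$, then $(p_n+nv_R)$ converges weakly,
whatever $v_R$ is.
\end{itemize}
The theorem of \cite{BM} is the case $v_R=0$, $Y=X$, $\eps_n\equiv0$. The two
extreme choices of $Y$ extend it in different directions.

With $Y=X$, the requirement that the duality gap vanish at some $k$ is replaced
by summability of the gaps at the points $k-nv$ (Corollary~\ref{c:sum}). This
is a gain when $v\neq0$, and it is sharp: every nonincreasing nonsummable bound
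on the gaps admits a problem in $\RR^2$ whose shadows diverge from every
starting point (Example~\ref{ex:sharp}).

With $Y=M$ and $\dim X<\infty$, hypothesis \eqref{H} reduces to
$S\neq\varnothing$ for the functions that we call locally cylindrical. These
include polyhedral, separable, strictly convex and real-analytic convex
functions, indicator functions of analytic convex constraints, and their sums.
If the gap $v_D$ is attained, then \emph{the shadows of two such functions
converge if and only if $f+g(\cdot-v_D)$ has a minimizer}
(Corollary~\ref{c:cyl}). We have not seen this statement in the literature even
for consistent problems. It is false for semialgebraic functions
(Example~\ref{ex:semi}).

\subsection{Earlier work on the inconsistent case}

For two convex sets, Bauschke, Combettes and Luke \cite{BCL} identified the weak
cluster points of the shadows, and Bauschke and Moursi \cite{BM17} later proved
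weak convergence. The orthogonal decomposition $v=v_D+v_R$ of the minimal
displacement vector appears in \cite{Ban} and \cite{BM}. After \cite{BM},
Moursi \cite{Mou} studied the range identity in infinite dimensions, and
Burachik, Caldwell, Kaya, Moursi and Saurette \cite{BCKMS} obtained strong
convergence for uniformly monotone operators when the normal problem, posed as
an inclusion, has a solution. For subdifferentials this again requires a
multiplier.

Less is known when there is no multiplier. In finite dimensions, for $v=0$ and
zero duality gap, Ryu, Liu and Yin \cite[Lemmas~5 and~7]{RLY} showed that the
averaged function values converge, and that the limit of the shadows is optimal
if it exists. Andrews, Carpentier and Taylor \cite{ACT} treat infeasible
problems without multipliers for a different algorithm, the augmented
Lagrangian method.

Several of our tools have precedents. Lemma~\ref{l:prox} is a shifted form of
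\cite[Lemma~4]{RLY} and of the prox lemma in \cite{BM}. Fej\'er monotonicity
relative to a drifting orbit, and the vanishing of the monotonicity products,
are used in \cite{BM17,BM}. Our summability condition is an analogue of the
Attouch--Czarnecki condition for penalty schemes \cite{ACP}, with the iteration
counter as the penalty parameter. Locally cylindrical functions are modelled on
the faithfully convex functions of Rockafellar \cite{Roc71} and the locally
nonconical sets of Akemann, Shell and Weaver \cite{ASW}. The main new device is
a comparison of $(x_n)$ with a second Douglas--Rachford orbit, which runs on a
slice transversal to $S$ and replaces the missing fixed point.

\subsection{Outline}

Section~\ref{s:aux} contains the basic estimates. Section~\ref{s:static} studies
regular points and verifies \eqref{H} in the two cases above.
Section~\ref{s:dyn} carries out the comparison of orbits, and
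Section~\ref{s:ex} presents the counterexamples. The main result and its
consequences are in Section~\ref{s:main}. Our notation follows \cite{BC}. The
letter $C$ denotes constants that do not depend on $n$.

\section{Background and auxiliary estimates}\label{s:aux}

\begin{fact}[{see \cite{BC} and \cite[Corollary~1.5]{BR}}]\label{f:BR}
The operator $T$ is firmly nonexpansive, and $x_n-x_{n+1}$ converges strongly
to the minimal displacement vector $\PP_{\overline{\ran}(\Id-T)}(0)$.
\end{fact}

The next lemma is essentially contained in \cite{Ban,BM}. We give a proof that
uses no range identity.

\begin{lemma}\label{l:geo}
Set $\alpha=\inf\scal{v_R}{\dom f^*}$ and $\beta=\inf\scal{v_R}{\dom g^*}$, and
let $t\ge0$.
\begin{enumerate}
\item\label{geo1} $\alpha$ and $\beta$ are finite, $\alpha+\beta=\norm{v_R}^2$,
$f(\cdot-tv_R)\le f-t\alpha$ and $g(\cdot-tv_R)\le g-t\beta$.
\item\label{geo2} $\scal{v_D}{v_R}=0$. Moreover, $\scal{v_D}{a-b-v}\ge0$ for
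$(a,b)\in\dom f\times\dom g$, and $\scal{v_R}{a^*+b^*-v}\ge0$ for
$(a^*,b^*)\in\dom f^*\times\dom g^*$.
\item\label{geo3} If $S\neq\varnothing$, then $S-tv_R\subseteq S$, $v_R\in M$
and $v_D\in M^\perp$.
\item\label{geo4} If $f+g(\cdot-v_D)$ has a minimizer, then $v_R=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{geo1}: The projection theorem gives $\alpha+\beta=\norm{v_R}^2$, so both
infima are finite. The inequalities follow from $f=f^{**}$ and $g=g^{**}$.

\ref{geo2}: By \ref{geo1}, both $v_D+v_R$ and $v_D-v_R$ lie in
$\overline{\dom f-\dom g}$. Hence $\scal{v_D}{\pm v_R}\ge0$. The two
inequalities now restate the projection theorem.

\ref{geo3}: By \ref{geo1}, $F(\cdot-tv_R)\le F$, which proves the first two
claims. For $z,z'\in S$, \ref{geo2} with $(a,b)=(z,z'-v)$ gives
$\scal{v_D}{z-z'}\ge0$, and $z$ and $z'$ may be exchanged.

\ref{geo4}: By \ref{geo1}, a step $-v_R$ lowers this function by at least
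$\norm{v_R}^2$.
\end{proof}

We shall use the subgradients $p_n^*=x_n-p_n\in\partial f(p_n)$ and
$q_n^*=2p_n-x_n-q_n\in\partial g(q_n)$. They satisfy
\begin{equation}\label{e:d}
d_n:=x_n-x_{n+1}=p_n-q_n=p_n^*+q_n^*,\qquad x_{n+1}=p_n-q_n^*=q_n+p_n^*.
\end{equation}
We also set
\begin{equation}
\boxed{\begin{aligned}
c_n&=x_n+nv, & e_n&=d_n-v=c_n-c_{n+1},\\
r_n&=\norm{d_n}^2-\norm v^2,\quad & \Phi_n&=f(p_n)+g(q_n)-\scal{v_R}{p_n}.
\end{aligned}}
\end{equation}
By Lemma~\ref{l:geo}\ref{geo2}, $\scal{v_D}{e_n}\ge0$ and $\scal{v_R}{e_n}\ge0$.
Since $r_n=\norm{e_n}^2+2\scal v{e_n}$ and $T$ is firmly nonexpansive,
\begin{equation}\label{e:r}
\norm{e_n}^2\le r_n\le2\scal{d_n}{e_n}\qquad\text{and}\qquad
\norm{e_{n+1}-e_n}^2\le r_n-r_{n+1}.
\end{equation}
In particular, $(r_n)$ is nonincreasing and $(e_n)$ is bounded.

\begin{lemma}\label{l:prox}
Let $z\in\dom F$ and $n\in\NN$. Then
\begin{subequations}
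\begin{gather}
\Phi_n-F(z)\le\scal{v_D}{p_n-z}+\scal{e_n}{x_{n+1}-z},\label{e:pa}\\
0\le\scal{v_D}{p_n-z}\le\scal v{e_n},\label{e:pb}\\
\Phi_n-F(z)+n\scal v{e_n}\le\scal{e_n}{c_{n+1}-z},\label{e:pc}\\
\tfrac12\norm{c_n-z}^2+\sum_{j<n}j\scal v{e_j}
\le\tfrac12\norm{x-z}^2+\sum_{j<n}\big(F(z)-\Phi_j\big).\label{e:pd}
\end{gather}
\end{subequations}
\end{lemma}

\begin{proof}
As $q_n-(z-v)=p_n-z-e_n$, the subgradient inequalities and \eqref{e:d} give
\[
f(p_n)+g(q_n)-f(z)-g(z-v)\le\scal{d_n}{p_n-z}-\scal{q_n^*}{e_n}
=\scal v{p_n-z}+\scal{e_n}{x_{n+1}-z},
\]
which is \eqref{e:pa}. By Lemma~\ref{l:geo}\ref{geo2}, the numbers
$\scal{v_D}{p_n-z}$ and $\scal{v_D}{z-q_n-v}$ are nonnegative. Their sum is
$\scal{v_D}{e_n}\le\scal v{e_n}$, so \eqref{e:pb} holds. Together, \eqref{e:pa}
and \eqref{e:pb} give \eqref{e:pc}. The right side of \eqref{e:pc} is at most
$\frac12\norm{c_n-z}^2-\frac12\norm{c_{n+1}-z}^2$, and summation gives
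\eqref{e:pd}.
\end{proof}

\begin{corollary}\label{c:growth}
The following statements hold.
\begin{enumerate}
\item\label{gr1} If $\dom F\neq\varnothing$ and $(\Phi_n)$ is bounded below,
then $e_n\to0$.
\item\label{gr2} If $S\neq\varnothing$ and $\liminf\Phi_n\ge\mu$, then
$\norm{c_n}=o(\sqrt n)$ and $\sum_{j=n}^{2n-1}\scal v{e_j}\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
\ref{gr1}: By \eqref{e:pd}, $\norm{c_n}=O(\sqrt n)$. Thus the Ces\`aro means
$(c_0-c_n)/n$ of $(e_n)$ tend to $0$, and $(e_n)$ converges by Fact~\ref{f:BR}.

\ref{gr2}: For $z\in S$, the right side of \eqref{e:pd} is $o(n)$, and every
term on the left is nonnegative.
\end{proof}

\section{Static results: regular minimizers}\label{s:static}

We first show that the multiplier at one regular point controls $f$ and $g$
near all the others.

\begin{lemma}\label{l:transport}
Let $z$ and $z'$ be $Y$-regular, with data $(k,\rho)$ and $(k',\rho')$. Let
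$t\ge0$, set $m=z'-z-tv_R$, and let $u\in Y^\perp$ satisfy $\norm u\le\rho'$.
Then
\[
f(z+u+m)\le f(z+u)+\scal km,\qquad g(z-v+u+m)\le g(z-v+u)+\scal{v-k}m.
\]
\end{lemma}

\begin{proof}
For $y\in M$ we have $\scal{k_n}y=\scal ky$. Letting $n\to\infty$, we see that
\eqref{e:reg} holds for such $y$ with $(k_n,\eps_n)$ replaced by $(k,0)$. Take
$u=0$ and $y=s-z$, where $s\in S$. The two inequalities add up to
$F(s)\ge F(z)$, so both are equalities:
\begin{equation}\label{e:aff}
(\forall s\in S)\quad f(s)=f(z)+\scal k{s-z},\quad
g(s-v)=g(z-v)+\scal{v-k}{s-z}.
\end{equation}
For $s=z-v_R$, Lemma~\ref{l:geo}\ref{geo1} gives $\scal k{v_R}\ge\alpha$ and
$\scal{v-k}{v_R}\ge\beta$. These are equalities too, because
$\alpha+\beta=\scal v{v_R}$. Hence
\[
f(z+u+m)\le f(z'+u)-t\scal k{v_R}\le f(z+u)+\scal{k'}{z'-z}-t\scal k{v_R},
\]
where the second step is the regularity of $z'$ with $y=z-z'\in M$. By
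\eqref{e:aff} at $z$ and at $z'$, we have
$\scal{k'}{z'-z}=f(z')-f(z)=\scal k{z'-z}$. This proves the claim for $f$, and
the proof for $g$ is the same.
\end{proof}

Suppose that $f+g(\cdot-v_D)$ has a minimizer, so that $v=v_D$. The
\emph{duality gap} of the normal problem at $k\in X$ is
\begin{equation}\label{e:delta}
\delta(k)=\mu+f^*(k)+g^*(-k)-\scal kv
=\sup_{a,b}\big(\mu-f(a)-g(b)+\scal k{a-b-v}\big)\ge0.
\end{equation}
It vanishes exactly at the Lagrange multipliers. By Lemma~\ref{l:geo}\ref{geo2},
$\delta(k-nv)$ is nonincreasing in $n$.

\begin{proposition}[\bf summable gaps]\label{p:sum}
Suppose that $f+g(\cdot-v_D)$ has a minimizer and that
\begin{equation}\label{e:sum}
(\exists\, k\in X)\quad\sum_{n\in\NN}\delta(k-nv)<+\infty.
\end{equation}
Then every point of $S$ is $X$-regular. Condition \eqref{e:sum} holds if there
are $k\in X$, $C\ge0$ and $\tau\in\left]\frac12,1\right[$ such that
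\begin{equation}\label{e:holder}
f(a)+g(b)\ge\mu+\scal k{a-b-v}-C\scal v{a-b-v}^\tau
\quad\text{on $\dom f\times\dom g$.}
\end{equation}
\end{proposition}

\begin{proof}
Let $z\in S$ and $l\in X$. Then
\[
\delta(l)=\big[f(z)+f^*(l)-\scal lz\big]+\big[g(z-v)+g^*(-l)+\scal l{z-v}\big],
\]
and both brackets are nonnegative. Therefore
$f(z+y)\ge f(z)+\scal ly-\delta(l)$ and
$g(z-v+y)\ge g(z-v)-\scal ly-\delta(l)$ for all $y\in X$. As $v-k_n=-k_{n+1}$,
we obtain \eqref{e:reg} with $\eps_n=\delta(k_n)+\delta(k_{n+1})$.

Under \eqref{e:holder}, formula \eqref{e:delta} gives
$\delta(k-nv)\le\sup_{t\ge0}(Ct^\tau-nt)=O(n^{-\tau/(1-\tau)})$ for $n\ge1$.
So \eqref{e:sum} holds at $k-v$.
\end{proof}

We turn to the other extreme, $Y=M$.

\begin{definition}\label{d:cyl}
Let $\dim X<\infty$. A function $h\in\Gamma_0(X)$ is \emph{locally cylindrical}
if, whenever $h$ is finite and affine on a segment $[z-m,z+m]$, there is
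$\eta>0$ such that
\[
h(a+tm)=h(a)+t\big(h(z+m)-h(z)\big)\quad
\text{whenever $\norm{a-z}\le\eta$ and $|t|\le\eta$.}
\]
\end{definition}

\begin{proposition}\label{p:calc}
Each of the following is locally cylindrical, provided that it is proper,
convex and lower semicontinuous:
\begin{enumerate}
\item\label{ca1} a strictly convex function, or a function of one real variable;
\item\label{ca2} a real-analytic function $h\colon X\to\RR$;
\item\label{ca3} a finite sum of locally cylindrical functions, each composed
with an affine map;
\item\label{ca4} the maximum of finitely many real-valued locally cylindrical
functions;
\item\label{ca5} the indicator function of $\{h\le0\}$, where $h$ is real-valued
and locally cylindrical.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $[z-m,z+m]$ be a segment on which the function is finite and affine.

\ref{ca1}: Either $m=0$, or the segment is a neighbourhood of $z$.

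\ref{ca2}: By analyticity, $h(z+tm)=h(z)+t\ell$ for some $\ell$ and all
$t\in\RR$. For each $a$, the convex function $t\mapsto h(a+tm)-t\ell$ is bounded
above by $\frac12h(2a-z)+\frac12h(z)$, so it is constant.

\ref{ca3}: If a sum of convex functions is finite and affine on a segment, then
so is each summand.

\ref{ca4}: A function that is active at $z$ agrees with the maximum on the whole
segment, by convexity. The others are inactive near $z$, by continuity.

\ref{ca5}: If $h(z)<0$, then $z$ is an interior point of the set. Otherwise $h$
vanishes on the segment, so $h(a+tm)=h(a)$ for $(a,t)$ near $(z,0)$.
\end{proof}

\begin{proposition}\label{p:cyl}
Suppose that $\dim X<\infty$, that $f$ and $g$ are locally cylindrical, and that
$S\neq\varnothing$. Then every point in the relative interior of $S$ is
$M$-regular. Hence \eqref{H} holds with $Y=M$.
\end{proposition}

\begin{proof}
Let $z\in\operatorname{ri}S$. On $S$, the convex functions $f$ and $g(\cdot-v)$
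have the affine sum $\mu+\scal{v_R}\cdot$, so both are affine there. As
$v_D\perp M$, \eqref{e:aff} holds for some $k\in M$. Choose a basis $(m_i)$ of
$M$ with $z\pm m_i\in S$. Applying Definition~\ref{d:cyl} to one $m_i$ after
another, we find $\rho>0$ such that
\begin{equation}\label{e:flat}
f(z+u+m)=f(z+u)+\scal km\qquad
(u\in M^\perp,\ m\in M,\ \norm u\le\rho,\ \norm m\le\rho),
\end{equation}
and likewise for $g$ at $z-v$, with slope $v-k$.

Fix such a $u$, and let $y\in M$ be such that $\gamma=f(z+u+y)-\scal ky$ is
finite. Choose $\lambda\in\left]0,1\right[$ with $\lambda\norm y\le\rho$, and
put $\varphi(\theta)=f(z+\theta u)$ for $\theta\in[0,1]$. Convexity of $f$
between $z+\theta u$ and $z+u+y$, together with \eqref{e:flat}, gives
\[
\varphi\big(\lambda+(1-\lambda)\theta\big)\le(1-\lambda)\varphi(\theta)+\lambda\gamma.
\]
By induction,
$\varphi(1-(1-\lambda)^j)\le\gamma+(1-\lambda)^j(\varphi(0)-\gamma)$ for all $j$.
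Lower semicontinuity yields $\varphi(1)\le\gamma$. This is \eqref{e:regf} with
$\eps_n=0$, because $\scal{k_n}y=\scal ky$. The same argument gives
\eqref{e:regg}.
\end{proof}

Neither of Propositions~\ref{p:sum} and~\ref{p:cyl} contains the other, and each
covers problems for which \eqref{e:BM} fails.

\begin{example}\label{ex:indep}
In both of the following cases, $S=\{0\}$ and no multiplier exists.
\begin{enumerate}
\item Let $X=L^2[0,1]$, let $f(a)=\int a\ln a$ for $a\ge0$ and $f(a)=+\infty$
otherwise, and let $g$ be the indicator function of $\{b\mid\int b=-1\}$. Then
$v\equiv1$ and $\partial f(0)=\varnothing$, while $\delta(-nv)=\exp(-n-1)$.
\item Let $X=\RR^2$, let $f(\xi,t)=\xi$ on the closed unit disc centred at
$(0,1)$ and $f=+\infty$ elsewhere, and let $g=\iota_{\RR\times\{-1\}}$. Both
functions are locally cylindrical, and $v=(0,1)$. The gap $\delta$ is finite
only on $\RR v$, and $\delta(-sv)=\sqrt{1+s^2}-s$. So \eqref{e:sum} fails.
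\end{enumerate}
\end{example}

\section{Dynamic results: comparison of orbits}\label{s:dyn}

We begin with an auxiliary result, which will be applied on the slice
$z+Y^\perp$.

\begin{proposition}\label{p:unique}
Suppose that $\dim X<\infty$ and that $0$ is the unique minimizer of
$f+g(\cdot-v_D)$. Then $v=v_D$, $p_n\to0$ and $\norm{e_n}=o(1/\sqrt n)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{l:geo}\ref{geo4}, $v=v_D$.

\emph{Step 1: coercivity.} Let $G(a,b)=f(a)+g(b)+\norm{a-b-v}^2$. If the closed
convex set $\{G\le\mu\}$ were unbounded, it would contain a ray
$(0,-v)+\RR_+(a,b)$ with $(a,b)\ne0$. As $f$ and $g$ have affine minorants, this
would force $a=b$, and $a\neq 0$ would be a second minimizer. So $G$ has a
nonempty bounded lower level set. In finite dimensions this implies
$G\ge\kappa\norm\cdot-C$ for some $\kappa>0$
\cite[Propositions~11.13 and~14.16]{BC}. Since $(e_n)$ is bounded,
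\begin{equation}\label{e:coer}
\Phi_n\ge\kappa\norm{p_n}-C.
\end{equation}
Thus $e_n\to0$ by Corollary~\ref{c:growth}\ref{gr1}. Along a subsequence on which
$\Phi_n$ is bounded above, $p_n$ is bounded, so lower semicontinuity gives
$\liminf\Phi_n\ge\mu$. By Corollary~\ref{c:growth}\ref{gr2},
$\norm{c_n}=o(\sqrt n)$.

\emph{Step 2: a modified Lagrangian.} Set
\[
\Lambda_n=\Phi_n-\mu-\scal{p_n^*}{e_n}-\scal{v+2e_n}{p_n}.
\]
From \eqref{e:pa} with $z=0$ and $x_{n+1}=p_n+p_n^*-d_n$, we get
$\Lambda_n\le-\scal{e_n}{p_n+d_n}$. From $p_n^*=c_n-nv-p_n$, we get
$\Lambda_n=\Phi_n-\mu-\scal{e_n}{c_n+p_n}+n\scal v{e_n}-\scal v{p_n}$. By
\eqref{e:r} and \eqref{e:pb}, it follows that for $n\ge1$
\begin{equation}\label{e:Lbounds}
\Phi_n-\mu-\norm{e_n}\big(\norm{c_n}+\norm{p_n}\big)
\le\Lambda_n\le\norm{e_n}\norm{p_n}.
\end{equation}
Write $\Delta$ for the increment from $n$ to $n+1$. Then
$\Delta q=\Delta p-\Delta e$ and $\Delta p^*=-d_n-\Delta p$. The subgradient
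inequalities at $p_n$ and $q_n$ give
\begin{align*}
\Delta\big(\Phi-\scal{p^*}e\big)
&\ge\scal{p_n^*}{\Delta p}+\scal{q_n^*}{\Delta p-\Delta e}
-\scal{p_n^*}{\Delta e}+\scal{d_n+\Delta p}{e_{n+1}}\\
&=\scal{d_n}{e_n}+\scal{v+e_n+e_{n+1}}{\Delta p}.
\end{align*}
Since
$2\Delta\scal ep=\scal{e_n+e_{n+1}}{\Delta p}+\scal{\Delta e}{p_n+p_{n+1}}$,
we obtain from \eqref{e:r} that
\begin{equation}\label{e:Linc}
\Lambda_{n+1}-\Lambda_n\ge\tfrac12r_n-\scal{e_{n+1}-e_n}{p_n+p_{n+1}}.
\end{equation}

\emph{Step 3: doubling.} Put $\sigma_n=\sqrt{nr_n}$ and
$\pi_n=\max_{n\le j\le2n}\norm{p_j}$. By \eqref{e:r} and Cauchy--Schwarz,
$\sum_{j=n}^{2n-1}\norm{e_{j+1}-e_j}\le\sigma_n$. Summing \eqref{e:Linc} from $n$
to $2n-1$ and using \eqref{e:Lbounds}, we find
\begin{equation}\label{e:double}
\tfrac14\sigma_{2n}^2\le\mu-\Phi_n
+\Big(\frac{\norm{c_n}}{\sqrt n}+4\pi_n\Big)\sigma_n\qquad(n\ge1).
\end{equation}
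Let $\Pi_n=1+\max_{j\le n}\norm{p_j}$. By Step~1 and \eqref{e:double}, there is
$C_0$ with $\sigma_{2n}^2\le C_0\Pi_{2n}(1+\sigma_n)$. Let
$K=\max\{1,2C_0,\sigma_1\}$. Then $\sigma_n\le K\Pi_n$ implies
$\sigma_{2n}\le K\Pi_{2n}$, so this bound holds at all powers of $2$. As $(r_n)$
is nonincreasing, $\sigma_n\le\sqrt2K\Pi_n$ for all $n\ge1$. Now \eqref{e:coer}
and \eqref{e:pc} give
\[
\kappa\norm{p_n}-C\le\Phi_n-\mu\le\sigma_n\frac{\norm{c_{n+1}}}{\sqrt n}=o(\Pi_n).
\]
Hence $(\Pi_n)$ is bounded, and so is $(\sigma_n)$. The same display and Step~1
then give $\Phi_n\to\mu$. Every cluster point of $(p_n)$ therefore minimizes
$F$, so $p_n\to0$. Finally, the right side of \eqref{e:double} tends to $0$,
whence $\norm{e_n}^2\le r_n=o(1/n)$.
\end{proof}

For the rest of this section we assume \eqref{H}, and we fix a $Y$-regular point
$z$ with data $k$, $\rho$ and $(\eps_n)$.

\begin{proposition}[\bf comparison with a transversal orbit]\label{p:comp}
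The sequence $(p_n+nv_R)$ is bounded, its projection onto $M$ converges weakly,
and $\sum_{j=n}^{2n-1}\norm{e_j}^2\to0$.
\end{proposition}

\begin{proof}
\emph{Step 1: the transversal orbit.} Let $W=Y^\perp$ and $w=\PP_Wv$. As
$v_R\in Y$, we have $w=\PP_Wv_D$. Define $\hat f,\hat g\in\Gamma_0(W)$ by
\[
\hat f(u)=f(z+u),\qquad\hat g(u)=g(z-v+w+u).
\]
Then $w=0-(-w)\in\dom\hat f-\dom\hat g$. For $a\in\dom\hat f$ and
$b\in\dom\hat g$, Lemma~\ref{l:geo}\ref{geo2} gives
$\scal w{a-b-w}=\scal{v_D}{a-b-w}\ge0$. So $w$ is the vector $v_D$ of the pair
$(\hat f,\hat g)$. The function $\hat f(u)+\hat g(u-w)=F(z+u)+\scal{v_R}z$ has the
unique minimizer $0$, because $S\subseteq z+Y$. Run the algorithm for
$(\hat f,\hat g)$ from any point of $W$, and mark its sequences with hats. By
Proposition~\ref{p:unique},
\begin{equation}\label{e:hat}
\hat p_n\to0,\qquad\hat q_n+w\to0,\qquad
\norm{\hat e_n}=\norm{\hat d_n-w}=o(1/\sqrt n).
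\end{equation}

\emph{Step 2: lifting the orbit to $X$.} Let $z'$ be any $Y$-regular point, with
radius $\rho'$. Set $m_n=z'-z-nv_R\in M$ and
\begin{align*}
a_n&=z+\hat p_n+m_n, & a_n^*&=\hat p_n^*+\PP_Yk_n,\\
b_n&=z-v+(w+\hat q_n)+m_n, & b_n^*&=\hat q_n^*+\PP_Y(v-k_n).
\end{align*}
These vectors obey the same relations as in \eqref{e:d}:
\begin{equation}\label{e:lift}
(a_n+a_n^*)-(a_{n+1}+a_{n+1}^*)=a_n-b_n=a_n^*+b_n^*=v+\hat e_n.
\end{equation}
From now on, let $n$ be so large that $\norm{\hat p_n}$ and $\norm{w+\hat q_n}$
are at most $\min\{\rho/2,\rho'\}$. Let $a=z+u+y$, where $u\in W$,
$\norm u\le\rho$ and $y\in Y$. We use \eqref{e:regf}, the inclusion
$\hat p_n^*\in\partial\hat f(\hat p_n)$, and Lemma~\ref{l:transport}. As
$\scal k{m_n}=\scal{k_n}{m_n}$, they show that $f(a_n)$ is finite and
\[
f(a)\ge\hat f(\hat p_n)+\scal{\hat p_n^*}{u-\hat p_n}+\scal{k_n}y-\eps_n
\ge f(a_n)+\scal{a_n^*}{a-a_n}-\eps_n.
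\]
This applies to $a=a_n+\theta(p_n-a_n)$ with
$\theta=(1+2\norm{p_n-a_n}/\rho)^{-1}$. By convexity,
$f(p_n)\ge f(a_n)+\scal{a_n^*}{p_n-a_n}-\eps_n/\theta$. Adding the subgradient
inequality at $p_n$, and arguing in the same way for $g$, we obtain
\begin{subequations}\label{e:AB}
\begin{align}
A_n&:=\scal{p_n-a_n}{p_n^*-a_n^*}\ge-\eps_n\big(1+2\norm{p_n-a_n}/\rho\big),\\
B_n&:=\scal{q_n-b_n}{q_n^*-b_n^*}\ge-\eps_n\big(1+2\norm{q_n-b_n}/\rho\big).
\end{align}
\end{subequations}

\emph{Step 3: a quasi-Fej\'er inequality.} Let $h_n=x_n-a_n-a_n^*$. By
\eqref{e:d} and \eqref{e:lift},
\[
h_n-h_{n+1}=e_n-\hat e_n=(p_n-a_n)-(q_n-b_n)=(p_n^*-a_n^*)+(q_n^*-b_n^*),
\]
and $h_{n+1}=(q_n-b_n)+(p_n^*-a_n^*)$. Hence
$A_n+B_n=\scal{h_n-h_{n+1}}{h_{n+1}}$, that is,
\begin{equation}\label{e:id}
\norm{h_n}^2-\norm{h_{n+1}}^2=\norm{e_n-\hat e_n}^2+2A_n+2B_n.
\end{equation}
From $\norm{p_n-a_n}^2=\scal{p_n-a_n}{h_n}-A_n$ and \eqref{e:AB}, we get
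$\norm{p_n-a_n}\le\norm{h_n}+C$. As $(e_n-\hat e_n)$ is bounded, also
$\norm{q_n-b_n}\le\norm{h_n}+C$. So there is $C_1$ such that $A_n$ and $B_n$ are
at least $-\eta_n$, where $\eta_n=C_1\eps_n(1+\norm{h_n}^2)$. By \eqref{e:id},
\begin{equation}\label{e:fejer}
\norm{h_{n+1}}^2+\norm{e_n-\hat e_n}^2+2(A_n+\eta_n)\le\norm{h_n}^2+4\eta_n.
\end{equation}
In particular, $1+\norm{h_{n+1}}^2\le(1+4C_1\eps_n)(1+\norm{h_n}^2)$. Thus $(h_n)$
is bounded and $(\eta_n)$ is summable. It now follows from \eqref{e:fejer} that
\begin{equation}\label{e:limits}
(\norm{h_n})\text{ converges},\qquad\sum_n\norm{e_n-\hat e_n}^2<+\infty,
\qquad A_n\to0.
\end{equation}
As $(p_n-a_n)$ is bounded, so is $(p_n+nv_R)$. The claim about $(e_n)$ follows
from \eqref{e:hat} and \eqref{e:limits}.

\emph{Step 4: varying $z'$.} The vector $a_n^*$ does not depend on $z'$, while
$a_n(z')=a_n(z)+z'-z$. We apply \eqref{e:limits} to $z$ and to $z'$. Since
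$h_n(z')=h_n(z)-(z'-z)$, the sequence $\scal{h_n(z)}{z'-z}$ converges. Moreover,
$\scal{p_n^*-a_n^*}{z'-z}=A_n(z)-A_n(z')\to0$. The difference of these two
sequences is
\[
\scal{p_n-a_n(z)}{z'-z}=\scal{p_n+nv_R-z}{z'-z},
\]
which therefore converges. By \eqref{H}, the vectors $z'-z$ span a dense
subspace of $M$. Hence the bounded sequence $\PP_M(p_n+nv_R)$ converges weakly.
\end{proof}

\begin{proposition}\label{p:val}
We have $\norm{e_n}=o(1/\sqrt n)$, $\Phi_n\to\mu$ and $\PP_{Y^\perp}(p_n-z)\to0$.
\end{proposition}

\begin{proof}
Decompose $p_n-z=u_n+y_n$ and $q_n-(z-v)=u_n'+y_n'$ in $Y^\perp\oplus Y$. By
Proposition~\ref{p:comp}, $e_n\to0$, so $u_n-u_n'\to0$ and $y_n-y_n'\to0$. As
$v_R\in Y$, the same proposition shows that $(u_n)$ is bounded. Choose
$\theta\in\left]0,1\right]$ with $\theta\norm{u_n}\le\rho$ and
$\theta\norm{u_n'}\le\rho$ for all $n$, and fix $N\in\NN$. Convexity and
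\eqref{e:reg} give
\begin{align*}
\theta\big(f(p_n)-f(z)\big)
&\ge f(z+\theta u_n)-f(z)+\theta\scal{k_N}{y_n}-\eps_N,\\
\theta\big(g(q_n)-g(z-v)\big)
&\ge g(z-v+\theta u_n')-g(z-v)+\theta\scal{v-k_N}{y_n'}-\eps_N.
\end{align*}
In particular, $z-v+\theta u_n'\in\dom g$, so $\scal{v_D}{u_n'}\le0$ by
Lemma~\ref{l:geo}\ref{geo2} with $a=z$. Using \eqref{e:pb}, we get
\[
\scal{k_N}{y_n}+\scal{v-k_N}{y_n'}-\scal{v_R}{p_n-z}
=\scal{v_D}{p_n-z}-\scal{v_D}{u_n'}+o(1)\ge o(1)
\]
as $n\to\infty$. Consider a subsequence with $u_{n_j}\to u$. Adding the two
inequalities, and letting first $j\to\infty$ and then $N\to\infty$, we find
\begin{equation}\label{e:liminf}
\theta\liminf_j(\Phi_{n_j}-\mu)\ge F(z+\theta u)-\mu\ge0.
\end{equation}
Since $Y^\perp$ is finite-dimensional, it follows that $\liminf\Phi_n\ge\mu$.

Corollary~\ref{c:growth}\ref{gr2} and Proposition~\ref{p:comp} now give
$\norm{c_n}=o(\sqrt n)$ and
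\[
nr_{2n}\le\sum_{j=n}^{2n-1}\big(\norm{e_j}^2+2\scal v{e_j}\big)\to0.
\]
Hence $\norm{e_n}=o(1/\sqrt n)$. By \eqref{e:pc},
$\Phi_n-\mu\le\norm{e_n}\norm{c_{n+1}-z}\to0$, so $\Phi_n\to\mu$. Returning to
\eqref{e:liminf}, we see that every cluster point $u$ of $(u_n)$ satisfies
$z+\theta u\in S\subseteq z+Y$. Thus $u=0$.
\end{proof}

\section{Two limiting examples}\label{s:ex}

Both examples come from one construction. Let $X=\RR\times\RR^m$, let $\nu$ be
the last unit vector of $\RR^m$, and let $I$ be a compact interval. Let
$E\subseteq\RR^m$ be nonempty, closed and convex, with $E+\RR_+\nu\subseteq E$.
Let $L\colon I\times E\to\left]-\infty,0\right]$ be continuous, affine in its
first argument and concave in its second, with $L(\xi,s+\lambda\nu)\to0$ as
$\lambda\to+\infty$. Define
\begin{equation}\label{e:fg}
f(\xi,t)=\begin{cases}\sup_{s\in E}\big(L(\xi,s)-\scal st\big),&\xi\in I,\\
+\infty,&\xi\notin I,\end{cases}
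\qquad g=\iota_{\RR\times\{-\nu\}}.
\end{equation}

\begin{lemma}\label{l:saddle}
We have $f,g\in\Gamma_0(X)$, $v=v_D=(0,\nu)$, $S=I\times\{0\}$ and $\mu=0$.
Moreover, $\delta(0,-s)\le\max_{\xi\in I}(-L(\xi,s))$ for $s\in E$. Write
$x=(\xi_{-1},-s_{-1}-\nu)$ and $p_n=(\xi_n,t_n)$, and let $-s_n$ be the second
component of $p_n^*$. Then $t_n\to0$ and, for every $n\in\NN$,
\begin{subequations}
\begin{gather}
s_n=s_{n-1}+\nu+t_n,\qquad\scal{t_n}\nu\ge0,\qquad
\xi_n=\PP_I\big(\xi_{n-1}-\partial_\xi L(\xi_n,s_n)\big),\label{e:s1}\\
s_n\text{ maximizes }L(\xi_n,\cdot)-\scal\cdot{t_n}\text{ over }E.\label{e:s2}
\end{gather}
\end{subequations}
\end{lemma}

\begin{proof}
On $I\times\RR^m$, $f$ is a supremum of affine functions. It vanishes on
$I\times\{0\}$, and it is $+\infty$ where $\scal t\nu<0$. With
Lemma~\ref{l:geo}\ref{geo4}, this identifies $v$, $S$ and $\mu$. The bound on
$\delta$ follows from \eqref{e:delta}. The second component of $e_n$ is $t_n$.
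Hence $(p_n)$ is bounded, $(\Phi_n)$ is bounded below, and $t_n\to0$ by
Corollary~\ref{c:growth}\ref{gr1}.

The first component of $q_n^*$ is $0$, so \eqref{e:d} gives
$x_{n+1}=(\xi_n,-s_n-\nu)$. Consequently $s_n=s_{n-1}+\nu+t_n$ and
$p_n^*=(\xi_{n-1}-\xi_n,-s_n)$. Thus $(\xi_n,t_n)$ minimizes
\[
f(\xi,t)+\scal{s_n}t-(\xi_{n-1}-\xi_n)\xi.
\]
For $\xi\in I$, the Fenchel--Moreau theorem shows that
$\inf_t(f(\xi,t)+\scal st)$ equals $L(\xi,s)$ if $s\in E$, and $-\infty$
otherwise. Hence $s_n\in E$ and $f(\xi_n,t_n)=L(\xi_n,s_n)-\scal{s_n}{t_n}$,
which is \eqref{e:s2}. Also, $\xi_n$ minimizes $L(\xi,s_n)-(\xi_{n-1}-\xi_n)\xi$
over $I$, which gives the last part of \eqref{e:s1}.
\end{proof}

\begin{example}[\bf summability is sharp]\label{ex:sharp}
Let $(\eps_n)_{n\in\NN}$ be positive, nonincreasing and not summable. Then there
are $f,g\in\Gamma_0(\RR^2)$ with $v=v_D=(0,1)$, $S=[0,1]\times\{0\}$ and
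$\delta(-nv)\le\eps_n$ for all $n$, such that for every starting point, every
point of $S$ is a cluster point of $(p_n)$. For $\eps_n=1/(n+1)$, inequality
\eqref{e:holder} holds with $k=0$, $C=2$ and $\tau=\frac12$.
\end{example}

\begin{proof}
We may assume that $\eps_n\to0$, since otherwise we can replace $\eps_n$ by
$(\inf_j\eps_j)/(n+1)$. Put $\omega_i=\eps_{i-1}-\eps_i\ge0$ for $i\ge1$. Then
$\sum_{i>n}\omega_i=\eps_n$ and $\sum_ii\omega_i=+\infty$. Starting from $N_1=2$,
choose integers $N_j'\ge4N_j$ and $N_{j+1}>N_j'$ such that
\[
N_j\eps_{N_j'}\le2^{-j}\qquad\text{and}\qquad
\sum_{N_j'<i\le N_{j+1}}i\omega_i\ge64.
\]
On $E=\RR_+$, define the convex functions
\[
\psi_j(s)=\sum_{N_j'<i\le N_{j+1}}\omega_i\max\{1-s/i,0\},\qquad
\phi_0=\sum_{j\text{ even}}\psi_j,\qquad\phi_1=\sum_{j\text{ odd}}\psi_j.
\]
Then $0\le\psi_j\le2^{-j}/N_j$, the function $\psi_j$ vanishes on
$\left[N_{j+1},+\infty\right[$, and $\phi_0(n)+\phi_1(n)\le\eps_n$. We apply
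Lemma~\ref{l:saddle} with $m=1$, $I=[0,1]$ and
$L(\xi,s)=-(1-\xi)\phi_0(s)-\xi\phi_1(s)$. It gives $\delta(-nv)\le\eps_n$ and
\[
\xi_n=\PP_{[0,1]}\big(\xi_{n-1}+\phi_1(s_n)-\phi_0(s_n)\big).
\]
Moreover, $s_n-s_{n-1}\ge1$ for all $n$, and $s_n-s_{n-1}\le2$ for large $n$.

Let $j$ be large and odd. The set $J=\{n\mid N_j\le s_n<N_{j+1}\}$ consists of at
most $N_{j+1}$ consecutive integers, and $\psi_l(s_n)=0$ for $l<j$ and $n\in J$.
Therefore
\[
\sum_{n\in J}\phi_0(s_n)\le N_{j+1}\sum_{l>j}2^{-l}/N_l\le2^{-j}.
\]
If $N_j'<i\le N_{j+1}$, then $[i/4,i/2]\subseteq\left[N_j,N_{j+1}\right[$ contains
at least $\lfloor i/8\rfloor\ge i/16$ of the points $s_n$, and $1-s_n/i\ge1/2$ at
each of them. Hence $\sum_{n\in J}\phi_1(s_n)\ge64/32=2$. If $\xi_n<1$ for all
$n\in J$, then $\xi_n-\xi_{n-1}\ge\phi_1(s_n)-\phi_0(s_n)$ on $J$. These increments
would add up to more than $1$, which is impossible. So $\xi_n=1$ infinitely
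often. In the same way, even $j$ give $\xi_n=0$ infinitely often. As
$\xi_n-\xi_{n-1}\to0$ and $t_n\to0$, every point of $S$ is a cluster point.

Finally, $f(\xi,t)\ge-\eps_n-nt$ for all $n$. If $\eps_n=1/(n+1)$ and $t>0$, the
choice $n=\lfloor t^{-1/2}\rfloor$ gives $f(\xi,t)\ge-2\sqrt t$.
\end{proof}

\begin{example}[\bf semialgebraic data do not suffice]\label{ex:semi}
There are semialgebraic $f,g\in\Gamma_0(\RR^3)$, with $v_R=0$ and $S$ a compact
segment, and a starting point for which $(p_n)$ is bounded but not convergent.
\end{example}

\begin{proof}
Take $m=2$, $I=[-1,1]$, $E=[-1,1]\times\left[1,+\infty\right[$ and
\[
L(\xi,\eta,\lambda)=\frac{\xi\eta}\lambda-\frac{\eta^2}{2\lambda^{3/2}}
-\frac{12}{\lambda^{1/2}}\le0.
\]
On $I\times E$ we have $-L_{\eta\eta}=\lambda^{-3/2}$,
$-L_{\lambda\lambda}\ge7\lambda^{-5/2}$ and
$|L_{\eta\lambda}|\le\frac52\lambda^{-2}$. So $L$ is concave in $(\eta,\lambda)$,
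and Lemma~\ref{l:saddle} applies. The functions in \eqref{e:fg} are
semialgebraic by the Tarski--Seidenberg theorem.

Start from $x=(\frac12,0,0)$, and write $s_n=(\eta_n,\lambda_n)$ and
$\zeta_n=(\xi_n,\eta_n)$. By \eqref{e:s1} and \eqref{e:s2}, $\lambda_n/n\to1$ and
\[
\zeta_{n-1}\in\zeta_n+Q_n\zeta_n+N_{[-1,1]^2}(\zeta_n),\qquad
Q_n=\begin{pmatrix}0&\lambda_n^{-1}\\-\lambda_n^{-1}&\lambda_n^{-3/2}\end{pmatrix}.
\]
Taking the inner product with $\zeta_n$ shows that
$\norm{\zeta_n}\le\norm{\zeta_{n-1}}\le\frac12$. So the normal cone is trivial,
and
\[
\xi_n-\xi_{n-1}=-\eta_n/\lambda_n,\qquad
\eta_n-\eta_{n-1}=\xi_n/\lambda_n-\eta_n/\lambda_n^{3/2}.
\]
Also $\norm{\zeta_{n-1}}^2\le(1+6\lambda_n^{-3/2})\norm{\zeta_n}^2$, so
$\norm{\zeta_n}$ has a positive limit. Suppose that $(\xi_n)$ converges. Its
limit is $0$, because $(\eta_n)$ is bounded and $\sum1/\lambda_n=+\infty$. Then
$|\eta_n|$ has a positive limit, and since $\eta_n-\eta_{n-1}\to0$, the sequence
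$(\eta_n)$ has a nonzero limit. This makes $(\xi_n)$ unbounded, a contradiction.
\end{proof}

\section{Shadow convergence without multipliers}\label{s:main}

We can now assemble the main result.

\begin{theorem}[\bf main result]\label{t:main}
Let $f,g\in\Gamma_0(X)$ satisfy \eqref{H} for a closed linear subspace
$Y\supseteq M$ of finite codimension, and let $x\in X$.
\begin{enumerate}
\item\label{m1} $v$ is the minimal displacement vector of $T$, and
$\norm{p_n-q_n-v}=o(1/\sqrt n)$.
\item\label{m2} $f(p_n)+g(q_n)-\scal{v_R}{p_n}\to\mu$.
\item\label{m3} $(p_n+nv_R)$ is bounded, and its projection onto $M\oplus Y^\perp$
converges weakly. In particular, if $Y=M$, then $(p_n+nv_R)$ converges weakly.
\item\label{m4} If $v_R=0$, then there is a minimizer $\bar z$ of $f+g(\cdot-v)$
such that
\[
p_n\weakly\bar z,\qquad q_n\weakly\bar z-v,\qquad
f(p_n)\to f(\bar z),\qquad g(q_n)\to g(\bar z-v).
\]
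\end{enumerate}
\end{theorem}

\begin{proof}
\ref{m1}--\ref{m3}: These follow from Propositions~\ref{p:comp} and~\ref{p:val}
and Fact~\ref{f:BR}.

\ref{m4}: By \ref{m1}, \ref{m2} and weak lower semicontinuity, the weak cluster
points of the bounded sequence $(p_n)$ lie in $S$. The difference of two of them
lies in $M$, and by \ref{m3} it lies in $M^\perp$. Hence $p_n\weakly\bar z\in S$
and $q_n\weakly\bar z-v$. Finally, $\liminf f(p_n)\ge f(\bar z)$ and
$\liminf g(q_n)\ge g(\bar z-v)$, while $f(p_n)+g(q_n)\to f(\bar z)+g(\bar z-v)$.
So each of the two terms converges as claimed.
\end{proof}

\begin{corollary}[\bf summable gaps]\label{c:sum}
Suppose that $f+g(\cdot-v_D)$ has a minimizer, and that \eqref{e:sum} holds, as
it does under \eqref{e:holder} with $\frac12<\tau<1$. Then $v_R=0$, and the
conclusions of Theorem~\ref{t:main}\ref{m1}, \ref{m2} and~\ref{m4} hold for every
starting point.
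\end{corollary}

\begin{proof}
Lemma~\ref{l:geo}\ref{geo4} gives $v_R=0$, and Proposition~\ref{p:sum} gives
\eqref{H} with $Y=X$.
\end{proof}

Under \eqref{e:BM} we have $z\in S$ and $0\le\delta(k-nv)\le\delta(k)=0$. Thus
Corollary~\ref{c:sum} contains \cite[Theorem~6.9]{BM}. By
Example~\ref{ex:sharp}, neither the summability nor the bound $\tau>\frac12$ can
be relaxed.

\begin{corollary}[\bf a minimizer is enough]\label{c:cyl}
Suppose that $\dim X<\infty$ and that $f$ and $g$ are locally cylindrical. For
instance, each may be a real-analytic convex function on $X$ restricted by
finitely many real-analytic convex inequalities. Let $x\in X$.
\begin{enumerate}
\item\label{cy1} If $S\neq\varnothing$, then $(p_n+nv_R)$ converges, and all
conclusions of Theorem~\ref{t:main} hold with $Y=M$.
\item\label{cy2} If $v_D\in\dom f-\dom g$, then the following are equivalent:
\textup{(a)}~$f+g(\cdot-v_D)$ has a minimizer;
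\textup{(b)}~$(p_n)$ converges to a minimizer of $f+g(\cdot-v_D)$;
\textup{(c)}~$(p_n)$ is bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
\ref{cy1}: Apply Proposition~\ref{p:cyl} and Theorem~\ref{t:main}. The analytic
case is covered by Proposition~\ref{p:calc}.

\ref{cy2}: By \ref{cy1} and Lemma~\ref{l:geo}\ref{geo4}, (a) implies (b).
Clearly (b) implies (c). Assume (c). Lemma~\ref{l:geo} gives
$\scal{v_R}{d_j}\ge\norm{v_R}^2$ and $\scal{v_R}{p_n^*}\ge\alpha$, so
\[
\scal{v_R}{p_n}\le\scal{v_R}x-\alpha-n\norm{v_R}^2.
\]
Hence $v_R=0$, and $F=f+g(\cdot-v_D)$ is proper. As $(p_n)$ and $(q_n)$ are
bounded, $(\Phi_n)$ is bounded below, and $e_n\to0$ by
Corollary~\ref{c:growth}\ref{gr1}. The left side of \eqref{e:pd} is nonnegative,
so $\liminf\Phi_n\le F(z)$ for every $z\in\dom F$. Choose a subsequence that
realizes this lower limit and along which $p_n$ converges. By lower
semicontinuity, its limit minimizes $F$.
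\end{proof}

\begin{remark}[\bf dual shadows]
The pair $(f^*,g^*(-\,\cdot))$ has the same Douglas--Rachford operator as $(f,g)$
\cite[Lemma~3.6]{Eck}, and passing to it exchanges $v_D$ and $v_R$. If this pair
satisfies \eqref{H} and $v_D=0$, then Theorem~\ref{t:main} shows that
$(\PP_{f^*}T^nx)$ converges weakly to a minimizer of $f^*+g^*(v-\cdot)$, together
with the function values. This extends \cite[Corollary~6.10]{BM}.
\end{remark}

\end{document}
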